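\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Station Keeping of an Underwater Vehicle at the Optimal Attenuation Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-sum station keeping game for a fully actuated, neutrally buoyant, six degrees-of-freedom underwater vehicle is studied at its optimal attenuation level $\gamma^*$. The damping has a positive definite linear part with symmetric translational block, and the largest control weight is assumed to fall on forces only. Then $\gamma^*$ is the square root of that weight. The linearized vehicle never attains $\gamma^*$ from all initial states. The nonlinear vehicle does, by state feedback of unbounded gain, under an explicit condition on the inertia, damping, and control weights. For linear damping the condition is also necessary. When the condition holds and the translational drag is anisotropic, the largest ball about the station on which the value function is differentiable has radius of exact order $\sqrt{\gamma-\gamma^*}$ as $\gamma\downarrow\gamma^*$.
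\end{abstract}

\section{Introduction}

An autonomous underwater vehicle (AUV) holding station must balance position error against propulsion effort while the sea pushes on it. Walters and Dixon \cite{WD} express this balance as a zero-sum game between the thrusters and a disturbance, and approximate its solution with an actor-critic network. A related design for a craft in a current appears in \cite{WK}. The formulation in \cite{WD} allows any attenuation level $\gamma\geq\gamma^*$, where $\gamma^*$ is the optimal level, and assumes a continuously differentiable value function. Since a smaller $\gamma$ is a stronger guarantee, it is natural to ask what happens at the end of this range. Can a vehicle achieve $\gamma^*$, and how much smoothness survives as $\gamma^*$ is approached?

Van der Schaft \cite{vdS} showed that a strictly suboptimal level for the linearization yields a smooth solution of the Hamilton-Jacobi-Isaacs (HJI) equation near the equilibrium. Recent work treats semiglobal solutions of a discounted equation \cite{CWZ} and local regularity of game values \cite{KS}. For fully actuated mechanical systems, closed-form solutions are known for specially structured costs when $\gamma^2$ exceeds the control weight \cite{CLF,PC}. Nonsmooth solutions are covered by viscosity theory \cite{BH,Sor}, and Rosier and Sontag \cite{RS} construct systems that have a Lipschitz storage function at a given gain but no $C^1$ one. Nondifferentiability has also been proved for the value function of pendulum swing-up \cite{HY}. None of these results decides attainment for the AUV, or gives matching bounds on the size of its smooth region.

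Both questions are answered here for a damped, neutrally buoyant vehicle whose most expensive inputs are forces (Assumptions \ref{a:body}--\ref{a:R}). Theorem \ref{t:level} identifies $\gamma^*$. At this level the disturbance can cancel the most expensive forces at no net cost, so the vehicle is in effect underactuated, and its linearization cannot return to the station. The nonlinear vehicle may still return by rocking or tacking. Theorem \ref{t:attain} gives an algebraic condition under which the game at $\gamma^*$ has finite value from every state, and shows that it is necessary for linear damping. Theorem \ref{t:radius} shows that the value function is smooth within a distance $c\sqrt{\gamma-\gamma^*}$ of the station for $\gamma$ near $\gamma^*$. If the condition holds and the drag is anisotropic, it also shows that differentiability fails within a distance $C\sqrt{\gamma-\gamma^*}$. This failure is local, and is unrelated to Euler angle singularities or the topology of rotations.

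Several tools are borrowed. Small periodic inputs are a standard way to move underactuated vehicles \cite{BLL}, and propulsion through the coupling of inertia, rotation, and drag is studied in \cite{GL,FO}. The barrier feedback is a form of funnel control \cite{IRS}. The degree argument adapts the obstructions to continuous stabilization in \cite{Br,KZ}.

\section{Vehicle Model}

The equations of motion are \cite{Fos,WD}
\begin{equation}
\dot\eta=J\nu,\qquad M\dot\nu+C(\nu)\nu+h(\nu)+g(\Theta)=J^T(u+d).\label{e:model}
\end{equation}
Here $\eta=(p,\Theta)$ contains the position and the Z-Y-X Euler angles $\Theta=(\phi,\theta,\psi)\in\R\times(-\frac\pi2,\frac\pi2)\times\R$, and $\nu=(v,\omega)$ is the body-fixed velocity. In $J=\mathrm{diag}(J_1,J_2)$, the block $J_1(\Theta)$ is the rotation matrix and $J_2(\Theta)$ maps $\omega$ to $\dot\Theta$. The damping is $h(\nu)=D(\nu)\nu$. The control $u$ and disturbance $d$ are earth-fixed. The state is $\zeta\triangleq(\eta,\dot\eta)$, the total input is $w\triangleq u+d$, and $F\in\R^3$ denotes the first three entries of $w$. A \emph{level rest state} has $\Theta=0$ and $\nu=0$. Positive constants $c,C$ may change from line to line.

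\begin{assumption}\label{a:body}
The matrix $M$ is symmetric positive definite, with first three rows $[M_1\ M_2]$. The term $C(\nu)\nu$ is the usual quadratic Kirchhoff term, with first three entries $\omega\times(M_1v+M_2\omega)$. The vehicle is neutrally buoyant and trimmed, so $g$ is smooth, its first three entries vanish, and $g(0)=0$.
\end{assumption}

\begin{assumption}\label{a:drag}
The function $h$ is odd, has a globally Lipschitz Jacobian, and satisfies $\nu^Th(\nu)\geq c|\nu|^2$. The first three rows of $h'(0)$ are $[D_1\ D_2]$, with $D_1$ symmetric.
\end{assumption}

Assumption \ref{a:drag} allows the usual quadratic drag terms $|\nu_i|\nu_i$. The linear impulse $P\triangleq J_1(M_1v+M_2\omega)$ satisfies
\begin{equation}
\dot p=J_1v,\qquad \dot P=F-J_1\big(D_1v+D_2\omega+\tilde h(\nu)\big),\label{e:trans}
\end{equation}
where $\tilde h$ is odd and $|\tilde h'(\nu)|\leq C|\nu|$. The matrices $J_1$ and $J_2^{-1}$ are bounded, Lipschitz, and equal to $I$ at $\Theta=0$, which gives the first of three properties.

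\begin{property}\label{p:sigma}
The function $\sigma\triangleq P+D_1p+D_2\Theta$ satisfies $|\sigma|\leq C|\zeta|$ and $|\dot\sigma-F|\leq C|\zeta|^2$ on the whole state space.
\end{property}

\begin{property}\label{p:x}
In the coordinates $x=(\eta,\pi)$, $\pi\triangleq J^{-T}M\nu$, the model is
\[
\dot x=f(x)+Bw,\qquad B=[0\ \ I]^T,
\]
where $f$ has a locally Lipschitz Jacobian. The first block of $f$ is $JM^{-1}J^T\pi$, and $f(\eta,0)=(0,-\bar g)$, where $\bar g\triangleq J^{-T}g$ is a pure torque. The function $\sigma$ is linear in $x$.
\end{property}

\begin{property}\label{p:presc}
On a bounded interval, any piecewise smooth $F(t)$ and any $C^1$, piecewise smooth $\Theta(t)$ matching the initial state can be realized by a piecewise Lipschitz input $w$.
\end{property}

Indeed, once $\Theta$ and $F$ are given, \eqref{e:trans} is an equation for $v$. It does not blow up, because Assumption \ref{a:drag} gives $\frac{d}{dt}v^TM_1v\leq C(1+|v|^2)$. The last three rows of \eqref{e:model} then determine the torque.

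\section{Formulation of the Differential Game}

Let $Q$ and $R$ be symmetric positive definite and let $\ell\triangleq\zeta^TQ\zeta$. The performance index of \cite{WD}, truncated at time $T$, is
\[
\mathcal J_\gamma(T)\triangleq\int_0^T\big(\ell+u^TRu-\gamma^2|d|^2\big)dt.
\]
A \emph{controller} is a dynamic state feedback $u=k(t,\zeta,\xi)$, $\dot\xi=l(t,\zeta,\xi)$, piecewise continuous in $t$ and locally Lipschitz in $(\zeta,\xi)$ on an open set. At times $0=t_0<t_1<\cdots$ it may use the measured history to choose new $k,l$, reset $\xi$, and choose $t_{n+1}\geq t_n+1$. It does not measure $d$. It is \emph{admissible} for $\zeta_0$ if the closed-loop solution from $\zeta_0$ exists on every $[t_n,t_{n+1}]$ for every $d\in L^2_{\rm loc}$. The value function is
\[
V_\gamma(\zeta_0)\triangleq\inf_{\text{admissible controllers}}\ \sup_{d\in L^2_{\rm loc},\,T\geq0}\mathcal J_\gamma(T).
\]
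It is nonincreasing in $\gamma$. The level $\gamma$ is \emph{attained} if $V_\gamma$ is finite everywhere. This is the usual $L^2$-gain inequality, with a bias that depends on $\zeta_0$. The infimum of the attained levels is $\gamma^*$.

\begin{assumption}\label{a:R}
The eigenspace $E$ of the largest eigenvalue $r$ of $R$ lies in the force subspace $\R^3\times\{0\}$.
\end{assumption}

For example, Assumption \ref{a:R} holds if $R=\mathrm{diag}(R_F,R_T)$ and $\lambda_{\max}(R_T)<\lambda_{\max}(R_F)$. The force subspace is identified with $\R^3$, a subscript $E$ denotes orthogonal projection, and $E^\perp$ is the complement in $\R^6$. Define
\[
G\triangleq R^{-1}-\gamma^{-2}I .
\]
For $\gamma=\sqrt r$, the matrix $G$ is positive semidefinite with range $E^\perp$. For $\gamma>\sqrt r$, it is positive definite and equals $\delta^4I$ on $E$, where
\[
\delta\triangleq(r^{-1}-\gamma^{-2})^{1/4},
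\]
and $G^{-1}$ is bounded on $E^\perp$ uniformly in $\gamma$. In that case let $W_\gamma(\zeta_0)$ be the infimum of
\[
\mathcal I(x,w)\triangleq\int_0^\infty\big(\ell+w^TG^{-1}w\big)dt
\]
over trajectories of $\dot x=f(x)+Bw$ from $\zeta_0$.

Attainment is decided by the matrices
\[
L\triangleq D_1^{-1}D_2,\qquad N\triangleq M_2-M_1L .
\]
The drag is called \emph{anisotropic} if $D_1$ is not a multiple of $I$. Consider the conditions
\begin{itemize}
\item[(A)] $L$ is not skew-symmetric, or else $N\neq0$ and the drag is anisotropic;
\item[(B)] $\dim E\leq2$ and the drag is anisotropic.
\end{itemize}
As shown below, (A) lets the vehicle move by torques alone, and (B) lets it tack using a cheaper force.

\section{Controller Development}

The controller plans motions that use no force in $E$, and follows them with the feedback of the next lemma. The pseudoinverse of $G$ is denoted by $G^+$.

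\begin{lem}\label{l:track}
Let $\gamma\geq\sqrt r$, and let $(\bar x,\bar w)$ be a trajectory on $[0,T]$ with $\bar w$ piecewise Lipschitz and valued in the range of $G$. For every $\epsilon>0$ there is a feedback such that, for $x(0)=\bar x(0)$ and every $d\in L^2$, the solution exists on $[0,T]$ and satisfies
\[
|x(t)-\bar x(t)|\leq\epsilon,\qquad \mathcal J_\gamma(t)\leq\int_0^t\big(\ell(\bar x)+\bar w^TG^+\bar w\big)d\tau+\epsilon .
\]
\end{lem}

\begin{IEEEproof}
Let $\dot\xi=B^Tf(x)+\bar w$ with $\xi(0)=\pi(0)$. The measurable signal $\tilde\pi\triangleq\pi-\xi$ satisfies $\dot{\tilde\pi}=u+d-\bar w$. For small $s>0$ define
\[
\beta(\tilde\pi)=-\log(1-|\tilde\pi|^2/s^2),\quad \bar\mu=-G^+\bar w,\quad \mu=\bar\mu+\nabla\beta,\quad u=-R^{-1}\mu .
\]
Young's inequality gives $\dot\beta\leq C|d-R^{-1}\bar\mu-\bar w|^2$, so $\beta$ stays bounded and $|\tilde\pi|<s$. Since $x-\bar x=\int_0^t(f(x)-f(\bar x))+B\tilde\pi$, Gronwall's inequality gives existence on $[0,T]$ and $|x-\bar x|\leq Cs$, with $C$ independent of $d$. Completing the square,
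\[
u^TRu-\gamma^2|d|^2+2\mu^T(u+d)=-\mu^TG\mu-|\gamma d-\mu/\gamma|^2 .
\]
Substituting $u+d=-G\bar\mu+\dot{\tilde\pi}$ and using $G\geq0$ yields
\[
u^TRu-\gamma^2|d|^2\leq\bar w^TG^+\bar w-2\bar\mu^T\dot{\tilde\pi}-2\dot\beta .
\]
The integral of the last term is nonpositive. That of the middle term is $O(s)$ by integration by parts, since $\bar\mu$ has bounded variation. Taking $s$ small proves the lemma.
\end{IEEEproof}

A \emph{stroke} is a triple $(\vartheta,\rho,\chi)$ of smooth, compactly supported functions $\R\to\R^3$ with
\begin{equation}
M_1\dot\rho+D_1\rho+N\dot\vartheta=\chi,\qquad\chi_E=0.\label{e:stroke}
\end{equation}
Let $\Lambda(y,z)\triangleq y\times D_1z-D_1(y\times z)$ and $H\triangleq(\operatorname{tr}L)I-L-L^T$. Since $\operatorname{tr}H=\operatorname{tr}L$, the matrix $H$ vanishes exactly when $L$ is skew-symmetric. The \emph{drift} of a stroke is
\begin{equation}
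\Delta\triangleq-\int\big(2\Lambda(\vartheta,\dot\rho)+D_1H(\vartheta\times\dot\vartheta)\big)dt.\label{e:drift}
\end{equation}

\begin{lem}\label{l:stroke}
For each stroke there are $T>0$ and trajectories $(x_a,w_a)$ on $[0,T]$, for small $a\geq0$, with $x_a(0)=0$, $w_a\in E^\perp$, and $|x_a|+|w_a|=O(a)$. At time $T$,
\[
\Theta=\dot\Theta=0,\qquad x_a=O(a^2),\qquad\sigma=a^2\Delta+O(a^3).
\]
If $\chi=0$, these trajectories use no force.
\end{lem}

\begin{IEEEproof}
Follow the stroke by its negative, with disjoint supports in $(0,T)$, and keep the same notation for the result. Prescribe $J_1=\exp(a[\vartheta]_\times)$ and $F=a\dot\chi$. Then $\omega=a\dot\vartheta-\frac12a^2\vartheta\times\dot\vartheta+O(a^3)$. The derivative of \eqref{e:stroke} shows that $v_1\triangleq\dot\rho-L\dot\vartheta$ solves the linearization of \eqref{e:trans}. Hence $v=av_1+O(a^2)$ and $x_a(T)=O(a^2)$. Expanding \eqref{e:trans},
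\[
\dot\sigma=F+D_2(\dot\Theta-a\dot\vartheta)-\tilde h(av_1,a\dot\vartheta)
-a^2\Big[\Lambda(\vartheta,\dot\rho)+D_1(\vartheta\times L\dot\vartheta)-\tfrac12D_1L(\vartheta\times\dot\vartheta)\Big]+O(a^3).
\]
The first three terms integrate to zero, the third because $\tilde h$ is odd. Integration by parts and the identity $Ly\times z+y\times Lz=((\operatorname{tr}L)I-L^T)(y\times z)$ give
\[
\int\vartheta\times L\dot\vartheta=\tfrac12\big((\operatorname{tr}L)I-L^T\big)\int\vartheta\times\dot\vartheta .
\]
Each of the two copies of the stroke therefore contributes $\frac12a^2\Delta$.
\end{IEEEproof}

\begin{lem}\label{l:alg}
Under (A) there is a stroke with $\chi=0$ and $\Delta\neq0$. Under (B) there is a stroke with $\Delta_E\neq0$.
\end{lem}

\begin{IEEEproof}
Consider a sinusoidal solution of \eqref{e:stroke} with frequency $\Omega>0$ and complex amplitudes
\[
\hat\vartheta=y+iz,\qquad\hat\chi,\qquad\hat\rho=(i\Omega M_1+D_1)^{-1}(\hat\chi-i\Omega N\hat\vartheta).
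\]
Its mean drift per unit time is $\Omega$ times
\begin{equation}
\operatorname{Im}\Lambda(y-iz,\hat\rho)+D_1H(y\times z).\label{e:mean}
\end{equation}
With $\mathcal D\triangleq M_1\frac d{dt}+D_1$, the formulas
\[
\vartheta=(\det\mathcal D)\varphi_1,\qquad\chi=(\det\mathcal D)\varphi_2,\qquad\rho=(\operatorname{adj}\mathcal D)(\varphi_2-N\dot\varphi_1)
\]
solve \eqref{e:stroke} for all smooth $\varphi_1$ and $\varphi_2\perp E$, and they produce every such sinusoid. Cutting off $\varphi_1,\varphi_2$ after many periods gives a stroke, and the two ends contribute a bounded amount to \eqref{e:drift}. It therefore suffices to make \eqref{e:mean}, or its projection on $E$, nonzero.

Suppose \eqref{e:mean} vanishes whenever $\hat\chi=0$. In this case $\hat\rho=-i\Omega T_0\hat\vartheta-\Omega^2T_1\hat\vartheta+O(\Omega^3)$, with $T_0=D_1^{-1}N$ and $T_1=D_1^{-1}M_1T_0$. The first three orders in $\Omega$ give
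\begin{equation}
H=0,\qquad\Lambda(y,T_0y)=0,\qquad\Lambda(y,T_1z)=\Lambda(z,T_1y)\label{e:orders}
\end{equation}
for all real $y,z$. If the drag is anisotropic, use an oriented orthonormal basis in which $D_1=\mathrm{diag}(d_1,d_2,d_3)$ with $d_1$ simple. Then
\[
\Lambda_1(y,z)=(d_3-d_1)y_2z_3-(d_2-d_1)y_3z_2,
\]
and the other components follow cyclically. The first two components of $\Lambda(y,T_0y)=0$ force $T_0=\mathrm{diag}(t_1,t_2,t_3)$ with $(d_2-d_1)t_2=(d_3-d_1)t_3=:t$. The second and third components give
\[
t_1=\frac{(d_2-d_3)t}{(d_2-d_1)(d_3-d_1)}=-t_1 .
\]
Thus $t_1=0$ and $(d_2-d_3)t=0$. If $t\neq0$, then $d_2=d_3$, and the first component of the last identity in \eqref{e:orders}, evaluated on the second and third basis vectors, reads $t\,((M_1)_{22}+(M_1)_{33})=0$. This contradicts $M_1>0$. Hence $H=0$, and either the drag is isotropic or $N=0$. That is, (A) fails.

Next let $\dim E\leq2$, and suppose the projection of \eqref{e:mean} on $E$ always vanishes. Take $z=0$ and $\hat\chi=i\chi_0$ with $\chi_0\perp E$ real, and let $\Omega\to0$. Then $e^T\Lambda(y,D_1^{-1}\chi_0)=0$ for all $y$ and all $e\in E$, which means
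\[
\chi_0\times e=D_1^{-1}\chi_0\times D_1e .
\]
If $\dim E=1$, then $D_1e$ is orthogonal to every $\chi_0\times e$, so $D_1e=\kappa e$. By symmetry $D_1$ preserves the plane orthogonal to $e$, and the identity gives $D_1\chi_0=\kappa\chi_0$ there. If $\dim E=2$, exchange the roles of $(e,D_1)$ and $(\chi_0,D_1^{-1})$. In both cases $D_1$ is a multiple of $I$, so (B) fails.
\end{IEEEproof}

Small strokes need not provide drift in every direction. The planned route therefore approaches the station through a chosen sequence of shrinking targets.

\begin{lem}\label{l:plan}
Under (A) or (B) there are open balls $\mathcal O_n$, $n\geq n_0$, such that piecewise Lipschitz inputs valued in $E^\perp$ can steer
\begin{enumerate}
\item every state into $\mathcal O_{n_0}$, in a finite time of at least $1$;
\item every state of $\mathcal O_n$ into $\mathcal O_{n+1}$, in a time between $1$ and $C2^n$, with $|x|+|w|\leq C2^{-n}$.
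\end{enumerate}
\end{lem}

\begin{IEEEproof}
A \emph{pause} holds the attitude fixed with $F=0$. During a pause $v$ decays exponentially, and its equation is a contraction near $v=0$. Hence $p$ converges to a limit that is locally Lipschitz in the initial velocity. A \emph{move} is a prescribed history of attitude and force, of finite duration, with $\dot\Theta=0$ at both ends. Its \emph{displacement} is the total change of $p$ when it starts from $v=0$ and is followed by an infinite pause. If a fixed number of moves from a bounded family are each followed by a pause of length $\tau$, their displacements add up to an error $O(e^{-c\tau})$, and the final velocity is $O(e^{-c\tau})$.

At each attitude $\Theta_0$ there are \emph{elementary moves} of fixed duration and amplitude $O(\sqrt s)$, for small $s\geq0$, that return to $\Theta_0$ and have displacement
\begin{equation}
s\,b(\Theta_0)+O(s^{3/2}),\label{e:elem}
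\end{equation}
locally uniformly in $\Theta_0$. Under (A), use Lemmas \ref{l:stroke} and \ref{l:alg} with $a=\sqrt s$. During the final pause $\sigma$ changes by $O(a^4)$ and tends to $D_1p$. Since \eqref{e:trans} with $F=0$ is invariant under rotations, this gives $b(\Theta_0)=J_1(\Theta_0)D_1^{-1}\Delta$. These vectors positively span $\R^3$.

Under (B), hold the attitude and apply $F=s\chi_0$ for unit time, where $0\neq\chi_0\perp E$. Integrating \eqref{e:trans} gives $b=J_1D_1^{-1}J_1^T\chi_0$, and $-b$ is available as well. Suppose $e\neq0$ were orthogonal to all these vectors. Averaging over rotations would give $e\perp\chi_0$. Then $D_1^{-1}$ would be diagonal in every orthonormal basis, contradicting anisotropy. So the vectors $\pm b$ positively span $\R^3$.

In both cases $b$ is analytic. Choose $\Theta_1,\Theta_2,\Theta_3$ with $b(\Theta_i)$ independent. The determinant of the vectors $b(\alpha\Theta_i)$ is analytic on $0\leq\alpha\leq1$ and nonzero at $\alpha=1$. For some integer $m\geq0$ its modulus is therefore at least $c\alpha^m$ for small $\alpha>0$. Consider the attitude tour
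\[
0\to\alpha\Theta_1\to\alpha\Theta_2\to\alpha\Theta_3\to0,
\]
made of four force-free moves of unit duration and amplitude $O(\alpha)$, with total displacement $\tau_\alpha=O(\alpha)$. Set
\[
\Gamma_\alpha=\tau_\alpha+\alpha^{2m+4}\sum_ib(\alpha\Theta_i),\qquad p_n=-\sum_{j\geq n}\Gamma_{2^{-j}}=O(2^{-n}).
\]
Let $\mathcal O_n$ be the ball of radius $2^{-n(3m+5)}$ about the level rest state at $p_n$.

For 2), put $\alpha=2^{-n}$. From a state in $\mathcal O_n$, bring $(\Theta,\dot\Theta)$ to zero in unit time by cubic interpolation with $F=0$. An infinite pause would then end at $p_n+e$ with $e=O(\alpha^{3m+5})$. Solve
\[
\sum_i(s_i-\alpha^{2m+4})\,b(\alpha\Theta_i)=-e .
\]
The determinant bound gives $s_i=\alpha^{2m+4}(1+O(\alpha))>0$. Perform the tour, inserting the elementary move with parameter $s_i$ at $\alpha\Theta_i$, and pause for time $1/\alpha$ after the interpolation and after every move. By \eqref{e:elem}, the final state is within $O(\alpha^{3m+6}+e^{-c/\alpha})$ of level rest at $p_n+\Gamma_\alpha=p_{n+1}$. It lies in $\mathcal O_{n+1}$ if $n_0$ is large. The duration is $O(1/\alpha)$, and the state and input are $O(\alpha)$ throughout.

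For 1), choose finitely many elementary moves whose leading vectors positively span $\R^3$. For small $s$ their exact displacements also positively span, so their nonnegative integer combinations come within $O(s)$ of every point. Level the attitude, tour the base attitudes of these moves, and return to level. Repeating each elementary move a suitable number of times along the way makes the displacements sum to within $O(s)$ of what is needed to reach $p_{n_0}$. Choose $s$ small and then the pauses long.
\end{IEEEproof}

\section{Attenuation Analysis}

\begin{thm}\label{t:level}
Under Assumptions \ref{a:body}--\ref{a:R}, $\gamma^*=\sqrt r$. For $\gamma<\gamma^*$, $V_\gamma=\infty$ everywhere. For $\gamma>\gamma^*$, $V_\gamma=W_\gamma<\infty$ everywhere.
\end{thm}

\begin{IEEEproof}
Let $\gamma\leq\sqrt r$ and take $d=\kappa e$, with $e\in E$ a unit vector and $\kappa>0$ constant. Then $u^TRu\geq r(e^TF-\kappa)^2$. For small $\kappa$, Property \ref{p:sigma} gives
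\begin{equation}
\mathcal J_\gamma(T)\geq\int_0^T\big(c|\zeta|^2+r(e^TF)^2\big)dt+(r-\gamma^2)\kappa^2T-C\big(|\zeta(T)|+|\zeta_0|\big).\label{e:lower}
\end{equation}
Suppose $\mathcal J_\gamma$ is bounded above. If $Y(T)=\int_0^T|\zeta|^2$ were unbounded, \eqref{e:lower} would give $\dot Y\geq cY^2$ for large $T$, forcing blow-up in finite time. So $\zeta\in L^2$, and $\zeta(T_j)\to0$ along some $T_j\to\infty$. Evaluating \eqref{e:lower} at $T_j$ shows that $\gamma=\sqrt r$ and $e^TF\in L^2$. This proves the claim for $\gamma<\sqrt r$.

Let $\gamma>\sqrt r$, and take an admissible controller with finite worst-case cost. Close the loop with $d=-\gamma^{-2}Ru$. Then $w=GRu$, and the integrand of $\mathcal J_\gamma$ equals $\ell+w^TG^{-1}w$. The cost bound applies to every truncation of $d$, so $d$ is square integrable on the maximal interval of existence. By admissibility that interval is $[0,\infty)$. Hence $V_\gamma\geq W_\gamma$.

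Full actuation makes $W_\gamma$ finite. Take a trajectory of cost less than $W_\gamma+\epsilon$, and a time $T\geq1$ with $|x(T)|<\epsilon$. Approximating its input in $L^2(0,T)$ by a smooth one preserves both inequalities on $[0,T]$. Follow this segment using Lemma \ref{l:track} with tolerance $\epsilon$. On the $n$th subsequent unit interval, plan a cubic interpolation of $\eta$ from the current state to the origin, at cost $O(|x|^2)$, and follow it with tolerance $2^{-n}\epsilon$. Summing gives $V_\gamma\leq W_\gamma+O(\epsilon)$.
\end{IEEEproof}

\begin{thm}\label{t:attain}
Let Assumptions \ref{a:body}--\ref{a:R} hold.
\begin{enumerate}
\item If (A) or (B) holds, then $\gamma^*$ is attained. The controller can be chosen so that also $\zeta(t)\to0$ for every $d\in L^2_{\rm loc}$.
\item If $h$ is linear and neither (A) nor (B) holds, then $V_{\gamma^*}=\infty$ at every level rest state with $(D_1p)_E\neq0$.
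\item For every hull, the linearization of \eqref{e:model} at the station has infinite value at $\gamma^*$ at those same states.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
For 1), plan each segment of Lemma \ref{l:plan} from the measured state. Its input lies in $E^\perp$, the range of $G$, so Lemma \ref{l:track} applies. For the segment ending in $\mathcal O_n$, choose a tolerance below $2^{-n}$ and small enough that the actual endpoint lies in $\mathcal O_n$ for every $d$. The first segment has finite cost. On the segment leaving $\mathcal O_n$, the state is $O(2^{-n})$ and $\mathcal J_{\gamma^*}$ increases by at most $C2^n4^{-n}+2^{-n}$. These bounds are summable and independent of $d$.

For 2), $L$ is skew-symmetric, so $L\omega=\omega\times b_0$ for some $b_0$. Let $y\triangleq p+(J_1-I)b_0$. Then $\dot y=J_1(v+L\omega)$ and
\[
\dot P=F-J_1D_1J_1^T\dot y .
\]
If $D_1=\kappa I$, let $Y=(P+\kappa y)_E$, so that $\dot Y=F_E$. Otherwise $N=0$ and $\dim E=3$, and let $Y=y$. In that case $P=J_1M_1J_1^T\dot y$, so $|\dot Y|\leq C|P|$ and $|\dot P|\leq|F_E|+C|P|$, with $P(0)=0$. In both cases
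\[
Y(0)\neq0,\qquad|Y|\leq C|\zeta|,\qquad\sup_{[0,T]}|Y-Y(0)|\leq C_T\|F_E\|_{L^2}.
\]
Suppose $V_{\gamma^*}(\zeta_0)<\infty$. By Theorem \ref{t:level}, for each $\gamma>\gamma^*$ there is a trajectory with $\mathcal I\leq V_{\gamma^*}(\zeta_0)+1$, and along it $\|F_E\|_{L^2}=O(\delta^2)$. Letting $\gamma\downarrow\gamma^*$ gives $V_{\gamma^*}(\zeta_0)+1\geq cT|Y(0)|^2$ for every $T$, a contradiction.

For 3), the proof of $V_\gamma\geq W_\gamma$ also applies to the linearization, where $\dot\sigma_E=F_E$. Its value for $\gamma>\gamma^*$ is therefore at least
\[
\inf\int_0^\infty\big(c|\sigma_E|^2+\delta^{-4}|\dot\sigma_E|^2\big)dt=\sqrt c\,\delta^{-2}|\sigma_E(0)|^2 .
\]
Let $\gamma\downarrow\gamma^*$ and use monotonicity.
\end{IEEEproof}

\begin{rem}
Under (A) or (B), the true value stays bounded as $\gamma\downarrow\gamma^*$, while the linearized value at the above states grows at least like $(\gamma-\gamma^*)^{-1/2}$. As an example, take an axisymmetric torpedo with anisotropic linear drag and diagonal $R$ satisfying Assumption \ref{a:R}. If its three force weights are not all equal, it attains $\gamma^*$. If they are equal, it attains $\gamma^*$ exactly when its center of lateral drag differs from its center of lateral inertia, added mass included.
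\end{rem}

\begin{rem}
The gain of the controller in Theorem \ref{t:attain} is unbounded. No static policy $u=k(\zeta)$ that is continuous at the station has finite worst-case cost at $\gamma^*$. Indeed, \eqref{e:lower} would place both $\zeta$ and $e^Tk(\zeta)+\kappa$ in $L^2$, giving $e^Tk(0)=-\kappa$ for every small $\kappa>0$.
\end{rem}

\begin{rem}
The theorem of \cite{WD} assumes $\lambda_{\min}(R)\geq\gamma^2$, which means $G\leq0$. At a level rest state with $p\neq0$, the HJI equation reads $\ell=\frac14\nabla V^TBGB^T\nabla V$. It therefore has no classical solution under that hypothesis, whatever $R$ is. Under Assumptions \ref{a:body}--\ref{a:R}, the condition $\gamma>\gamma^*$ is instead $\lambda_{\max}(R)<\gamma^2$.
\end{rem}

\section{Regularity Analysis}

In this section $\gamma>\gamma^*$, and $V=V_\gamma=W_\gamma$ is regarded as a function of $x$. Note that $\delta^2$ is comparable to $\sqrt{\gamma-\gamma^*}$ for small $\delta$. All constants are independent of $\delta$. For a pair $X=(x,w)$ on $[0,\infty)$, not necessarily a trajectory, let
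\[
\|X\|^2\triangleq\int_0^\infty\big(|x|^2+w^TG^{-1}w\big)dt,
\]
and call $f(x)+Bw-\dot x$ its \emph{defect}. On a fixed ball about $x=0$, the function $\ell$ is smooth and uniformly convex. For pairs whose states stay in this ball,
\begin{gather}
|\mathcal I(X+Z)-\mathcal I(X)|\leq C(\|X\|+\|Z\|)\|Z\|,\label{e:I1}\\
c\|Z\|^2\leq\mathcal I(X+Z)+\mathcal I(X-Z)-2\mathcal I(X)\leq C\|Z\|^2.\label{e:I2}
\end{gather}
Along a trajectory in the ball, $\frac d{dt}|x|^2\leq C(\ell+w^TG^{-1}w)$. A trajectory with small initial state and small cost therefore stays in the ball, with
\begin{equation}
\sup|x|^2+\|X\|^2\leq|x(0)|^2+C\,\mathcal I(X).\label{e:sup}
\end{equation}

Let $A=f'(0)$ and write $\sigma_E=Sx$. Property \ref{p:sigma} gives $SA=0$ and $SBw=w_E$. The linearization restricted to $\ker S$ is stabilizable by inputs in $E^\perp$. To see this, use a force orthogonal to $E$ to bring $\sigma$ to zero, and use the torques to bring $\Theta$ to zero and hold it there. The remaining motion $M_1\dot p+D_1p=0$ decays exponentially. Fix $K_0:\ker S\to E^\perp$ such that $A+BK_0$ is Hurwitz on $\ker S$.

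\begin{lem}\label{l:corr}
Fix $k\geq1$ and let $\delta$ be sufficiently small. Suppose $X$ has defect $\varpi$, and
\[
\|X\|+\sup|x|\leq k\delta,\qquad m\triangleq|\xi|+\|\varpi\|_{L^1}\leq k\delta^2 .
\]
Then there is $Z=(z,q)$ with $z(0)=\xi$ such that $X+Z$ is a trajectory and $\delta\|Z\|+\sup|z|\leq C_km$.
\end{lem}

\begin{IEEEproof}
Write $s=Sz$ and $y=z-Bs\in\ker S$. Set $q=K_0y-\alpha s$, where $\alpha=\kappa_1^2\delta^2$ and $\kappa_1$ is chosen below. The linear closed loop is $\dot s=-\alpha s$, $\dot y=(A+BK_0)y+ABs$. Its matrix $A_\alpha$ satisfies $|e^{A_\alpha t}|\leq Ce^{-\alpha t}$ uniformly for small $\alpha$. Solve
\[
\dot z=A_\alpha z+\varpi+\big[f(x+z)-f(x)-Az\big],\qquad z(0)=\xi .
\]
The bracket is at most $C(|x|+|z|)|z|$. With $\mathcal N=\|z\|_{L^2(0,T)}$, the convolution inequality gives
\[
\kappa_1\delta\,\mathcal N+\sup_{[0,T]}|z|\leq C_1\big(m+(k\delta+\mathcal N)\mathcal N\big).
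\]
Take $\kappa_1=4kC_1$. As long as $\mathcal N\leq k\delta$ and $x+z$ stays in the ball, this yields $\frac12\kappa_1\delta\mathcal N+\sup|z|\leq C_1m$, and in particular $\mathcal N\leq\delta/2$. By continuity the bound holds for all $T$. Finally, $q^TG^{-1}q\leq C|y|^2+\alpha^2\delta^{-4}|s|^2\leq C_k|z|^2$.
\end{IEEEproof}

\begin{lem}\label{l:V}
Let $\mathcal B_K\triangleq\{|x|<K\delta^2\}$. For each fixed $K$ and all sufficiently small $\delta$, $V$ is Lipschitz on $\mathcal B_K$, and for $x_0,\xi\in\mathcal B_K$,
\begin{gather}
V(x_0+\xi)+V(x_0-\xi)-2V(x_0)\leq C_K|\xi|^2/\delta^2,\label{e:semi}\\
V(x_0+\xi)-V(x_0)\leq C_K\delta|\xi|\quad\text{if }S\xi=0.\label{e:fast}
\end{gather}
There is also $\kappa>0$, independent of $\delta$, such that $V$ is convex on $\mathcal B_\kappa$.
\end{lem}

\begin{IEEEproof}
Lemma \ref{l:corr} with $X=0$ gives $V(x_0)\leq C_K|x_0|^2/\delta^2$. By \eqref{e:sup}, nearly optimal trajectories $X$ from $x_0$ satisfy $\|X\|+\sup|x|\leq C_K\delta$. Thus every application of Lemma \ref{l:corr} below holds with some $k$ depending only on $K$, and by \eqref{e:I1} it changes the cost by at most $C_Km$. Taking $\varpi=0$ proves the Lipschitz bound, and gives $Z$ with $z(0)=\xi$ and $\|Z\|\leq C_K|\xi|/\delta$.

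The pair $X-Z$ starts at $x_0-\xi$. Its defect $f(x+z)+f(x-z)-2f(x)$ has $L^1$ norm at most $C\|Z\|^2$. Correcting it without changing its initial state, and using \eqref{e:I2}, proves \eqref{e:semi}.

If $S\xi=0$, let $z_0=e^{(A+BK_0)t}\xi$ and $Z_0=(z_0,K_0z_0)$, so that $\|Z_0\|\leq C|\xi|$. Adding $Z_0$ to $X$ changes the cost by at most $C_K\delta|\xi|$. It creates the defect $f(x+z_0)-f(x)-Az_0$, whose $L^1$ norm is at most $C_K\delta|\xi|$. Correcting this defect proves \eqref{e:fast}.

Finally, let $\kappa\leq1$, and let $X\pm Z$ be nearly optimal trajectories from two points of $\mathcal B_\kappa$. Then $\|X\|+\|Z\|\leq C\kappa\delta$. Their midpoint $X$ has a defect of $L^1$ norm at most $C\|Z\|^2$. Its correction has norm at most $C\|Z\|^2/\delta$, and by \eqref{e:I1} costs at most $C\kappa\|Z\|^2$. For small $\kappa$ this is at most the saving $\frac c2\|Z\|^2$ in \eqref{e:I2}. So $V$ is midpoint convex, and hence convex.
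\end{IEEEproof}

\begin{thm}\label{t:radius}
Let Assumptions \ref{a:body}--\ref{a:R} hold. There are $c,C>0$ such that the following statements hold for all $\gamma>\gamma^*$ sufficiently close to $\gamma^*$.
\begin{enumerate}
\item $V_\gamma$ has a Lipschitz gradient on $|\zeta|<c\sqrt{\gamma-\gamma^*}$.
\item If (B) holds, or if (A) holds and $\dim E=3$, then $V_\gamma$ fails to be differentiable at some point with $|\zeta|<C\sqrt{\gamma-\gamma^*}$.
\end{enumerate}
In particular, 2) applies to every vehicle with anisotropic drag that satisfies (A) or (B).
\end{thm}

\begin{IEEEproof}
The coordinates $x$ and $\zeta$ are related by a fixed smooth diffeomorphism. By \eqref{e:semi}, $V-C_K|x|^2/\delta^2$ is concave on $\mathcal B_K$. A convex function with this property has a Lipschitz gradient \cite[Sec.~3.3]{CS}, which proves 1).

For 2), Lemma \ref{l:alg} provides a stroke with $\Delta_E\neq0$. Let $(x_a,w_a)$ be as in Lemma \ref{l:stroke}. From a small rest state $x_0=(\eta_0,0)$, apply the input $\bar g(\eta_0)+w_a\in E^\perp$. Since $|f(x_0+x_a)-f(x_0)-f(x_a)|\leq C|x_0|a$, the resulting state is $x_0+x_a+O(|x_0|a)$. The maneuver costs at most $C_0(a+|x_0|)^2$, with $C_0$ independent of $\delta$. It ends at $x_0+\xi$, where
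\begin{equation}
\xi=O(a^2+|x_0|a),\qquad S\xi=a^2\Delta_E+O(a^3+|x_0|a).\label{e:xi}
\end{equation}
Fix $\lambda\in E$ with $\lambda^T\Delta_E=-3C_0$, and fix $K>|\lambda|/(2\sqrt{\lambda_{\min}(Q)})$. Suppose $V$ is differentiable throughout $\mathcal B_{2K}$. Being a concave function plus a quadratic, it is then $C^1$ there. The proof finds a rest state at which $\mu\triangleq B^T\nabla V$ equals $\lambda$, and shows that the maneuver would improve on $V$ from that state.

First, on $\mathcal B_{2K}$,
\begin{equation}
\ell+\nabla V^Tf-\tfrac14\mu^TG\mu\leq0.\label{e:HJ}
\end{equation}
Indeed, a trajectory whose cost is within $\tau^2$ of optimal satisfies
\[
\int_0^\tau\big(\ell+w^TG^{-1}w+\nabla V^T(f+Bw)\big)dt\leq\tau^2
\]
and moves by $O(\sqrt\tau)$ on $[0,\tau]$. Minimizing the integrand over $w$, dividing by $\tau$, and letting $\tau\to0$ gives \eqref{e:HJ}.

Let $\Phi=(\Phi_1,\Phi_2)\triangleq f-\frac12BG\mu$. By \eqref{e:HJ}, $\nabla V^T\Phi<0$ for $x\neq0$. By convexity, $x^T\nabla V\geq0$ near the origin. On a small sphere, $\Phi$ is therefore homotopic through nonvanishing fields to $-\nabla V$, and then to $-x$. So $\Phi$ has index $1$ at the origin. The homotopy
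\[
\Big(\big((1-t)JM^{-1}J^T+tI\big)\pi,\ \ \Phi_2\big(\eta,(1-t)\pi\big)\Big),\qquad0\leq t\leq1,
\]
has no zero with $x\neq0$. Hence $\eta\mapsto\Phi_2(\eta,0)$ has index $\pm1$. At $\pi=0$ and $\eta\neq0$, one has $\mu^T\Phi_2=\nabla V^T\Phi<0$. Thus $\eta\mapsto\mu(\eta,0)$ does not vanish for $\eta\neq0$, and it has degree $\pm1$ on $|\eta|<K\delta^2$.

Whenever $\mu(\eta,0)\in E$, Property \ref{p:x} gives $\nabla V^Tf=-\mu^T\bar g=0$, and \eqref{e:HJ} yields
\[
\lambda_{\min}(Q)|\eta|^2\leq\tfrac14\delta^4|\mu|^2 .
\]
By the choice of $K$, the image of the sphere $|\eta|=K\delta^2$ misses the segment from $0$ to $\lambda$. The degree at $\lambda$ is therefore also $\pm1$, and some $x_0=(\eta_0,0)\in\mathcal B_K$ has $\mu(x_0)=\lambda$.

Perform the maneuver from this $x_0$ with $a=\delta^{3/2}$. As $\delta\to0$, $|x_0|=o(a)$, so the cost is at most $2C_0a^2$ and $\xi=O(a^2)$. Since $\xi-BS\xi\in\ker S$, \eqref{e:fast} and \eqref{e:xi} give
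\[
\nabla V(x_0)^T\xi=\lambda^TS\xi+O(\delta|\xi|)=-3C_0a^2+o(a^2).
\]
Dynamic programming and the concavity from \eqref{e:semi} now give
\[
0\leq2C_0a^2+V(x_0+\xi)-V(x_0)\leq-C_0a^2+o(a^2)+O(a^4/\delta^2).
\]
Since $a^2/\delta^2=\delta$, this is impossible for small $\delta$.
\end{IEEEproof}

\begin{rem}
The analysis in \cite{WD} writes the value function on a compact set as a $C^1$ network plus a $C^1$ reconstruction error. For the vehicles in part 2), no such representation exists on a set containing the ball of radius $C\sqrt{\gamma-\gamma^*}$, regardless of the number of neurons.
\end{rem}

\section{Conclusion}

Under Assumptions \ref{a:body}--\ref{a:R}, the optimal attenuation level for station keeping is $\sqrt{\lambda_{\max}(R)}$. A vehicle that can rock or tack in the sense of (A) or (B) attains this level, although its linearization does not. For linear damping no other vehicle does. When the drag is anisotropic, the same maneuvers confine the largest ball of differentiability of the value function to a radius of exact order $\sqrt{\gamma-\gamma^*}$.

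The attaining controller uses an exact model and unbounded gain, so it establishes a performance limit and is not intended for direct implementation. Questions left open include weights whose most expensive direction involves a torque, a necessary and sufficient condition under nonlinear damping, and the constant in the radius of differentiability.

\end{document}
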